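# The Price of Robustness in the Evolution of Real Functions

Claude

*Autonomous unpublished manuscript*

P. Valiant showed that one mutation algorithm evolves fixed-degree polynomials in polynomially many generations, under all suitably bounded convex losses and distributions. We determine what this robustness costs in the simplest case: $m$ traits, a constant target in $[-1,1]^m$, and a quadratic loss with eigenvalues in $[0,1]$. If the mutation algorithm knows the loss, then $O(m\log(m/\epsilon))$ generations suffice to reach loss $\epsilon$. If one algorithm must serve all such losses, then the optimal number of generations is $\min\{m^2,\,m^{3/2}/\sqrt\epsilon\}$, up to factors polylogarithmic in $m$, $1/\epsilon$, and the number of offspring per generation.

The lower bound places no restriction on genomes, hypotheses, or computation. We prove a similar nearly quadratic bound for linear functions under an unknown distribution, at inverse-cubic accuracy, when hypotheses are mixtures of linear functions. Conversely, nearly $k^2$ generations suffice for polynomials with $k$ bounded coefficients, under all bounded convex losses and all distributions on the unit ball. The main tool is a volume inequality for polytopes with few facets.

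Additional Key Words and Phrases: Evolvability, lower bounds, convex optimization, polytopes

## 1. INTRODUCTION

One of the oldest questions about natural selection is whether there has been enough time for it. Showing that an adaptation can evolve in polynomially many generations is only the first part of an answer. Organisms have many thousands of adjustable traits, so it matters a great deal whether the time needed grows with their number or with its square.

The traditional estimate counts information [Kimura 1961; Worden 1995]. Choosing one survivor among $p$ offspring conveys about $\log_2 p$ bits, so tuning $m$ traits takes on the order of $m/\log p$ generations at least. One might expect this rate to be attainable when circumstances are as favorable as possible. Suppose that the fitness landscape is a convex bowl, that mutation may be an arbitrarily clever algorithm, and that the fitnesses of a single large brood determine the whole landscape.

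This article shows that the expectation is false. A mutation mechanism that has not been told the shape of the bowl needs nearly $m^2$ generations to approach the bottom closely, and no polynomial number of offspring changes the exponent.

### 1.1. The Evolvability Model

We work in the model of L. Valiant [2009], as extended to real functions by P. Valiant [2014]. A genome encodes a response to the environment, and a loss function compares this response with an ideal one. In each generation a mutation algorithm produces offspring, and nature selects one of them according to the losses they incur. The mutation algorithm never sees a loss. It sees only the genome that survived.

The main theorem of P. Valiant [2014] is *dually robust*: the same mutation algorithm evolves polynomials whichever convex loss and whichever distribution of conditions nature uses. This is what one wants from a model of biology, since the machinery of mutation is in place before the problem arrives. That theorem gives an unspecified polynomial number of generations, and its proof needs no extra work when there are $m>1$ outputs. Our subject is the true number of generations, and the part that $m$ plays in it.

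### 1.2. Results

Let the ideal response be a constant vector $y\in[-1,1]^m$, and let the loss of a response $z$ be $(z-y)^{\top}H(z-y)$, where $0\preceq H\preceq I$. Theorem 4.1 shows that any mutation algorithm that reaches loss $\epsilon\le 1/2$ for all such $H$ and $y$, with $p$ offspring per generation, needs

$$\Omega\!\left(\frac{\min\{m^2,\ m^{3/2}/\sqrt{\epsilon}\}}{\ln^{13}(3mp)}\right)$$

generations. For polynomial $p$ this is superlinear at constant accuracy, and nearly quadratic once $\epsilon\le 1/m$. Genomes may have any length, hypotheses may be arbitrary randomized functions, and the mutation algorithm may have unlimited computing power. Constants are polynomials, so the bound applies to every dually robust algorithm for polynomials. If $\mu$ offspring survive each generation, by truncation or by fitness-proportional sampling, then even with arbitrary recombination the bound falls by a factor of at most $\mu$ (Corollary 4.3).

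Ignorance of the distribution has a similar cost. Theorem 4.4 shows that evolving linear functions of $n$ variables to accuracy $n^{-3}$, under the square loss and all distributions on the unit ball, takes nearly $n^2$ generations. This theorem assumes that hypotheses are mixtures of linear functions. We do not know whether the assumption can be removed.

These bounds are tight up to polylogarithmic factors, which we have not tried to optimize. Theorem 5.1 evolves polynomials with $k$ coefficients in nearly $k^2$ generations, from any initial genome, under all bounded convex losses and all distributions on the unit ball. It also attains the rate $m^{3/2}/\sqrt\epsilon$ for the quadratic losses above. When $H$, or respectively the distribution, is known, a nearly linear number of generations suffices. Robustness can thus square the time that evolution takes.

The lower bounds have three steps. First, the landscapes consistent with a given line of descent form a polytope with few facets. Second, fast evolution would give a fast test of whether a matrix lies strictly inside the unit ball of the spectral norm. Such a test would produce a large polytope with few facets that barely crosses the boundary of this ball. Third, for tall matrices the spectral ball nearly fills a Euclidean ball, and we prove that a polytope with few facets cannot occupy much of a Euclidean ball without having exponentially more volume outside it.

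### 1.3. Related Issues

Later work on real functions has concentrated on upper bounds, for sparse linear functions [Angelino and Kanade 2014], smooth losses [Nock and Nielsen 2017], and star-convex landscapes [Lee and Valiant 2016]. Kanade [2011] showed that large recombining populations can save many generations. Corollary 4.3 limits such savings in our setting in terms of the number of individuals that breed. The lower bounds of Fournier and Teytaud [2011] for evolution strategies count the possible outcomes of selection. Counting targets cannot prove our results, since a target is described accurately enough by $O(m\log(m/\epsilon))$ bits.

Nearly quadratic lower bounds have recently been proved for convex optimization from exact function values [Kerger 2026; Zhang et al. 2026] and from membership queries [Vempala 2026]. For quadratic objectives there are lower bounds on the number of gradients [Braverman et al. 2020], function values [Dorn et al. 2026], and pairwise comparisons [arXiv:2612.48260]. These results charge for each evaluation. They give no bound on generations once $p\ge m^2$, since $O(m^2)$ evaluations determine a quadratic. Our bound concerns how little of that information selection can pass on. We take from Braverman et al. the idea of reducing an eigenvalue problem to the solution of linear systems.

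The closest precedent for our geometric method is the work of Rademacher and Vempala [2008]. They bounded from below the variance of the squared Euclidean norm on polytopes with few facets, and applied this to the leaves of decision trees. Nazarov [2003] and De et al. [2023] give related limits on polytopes in Gaussian space. Our Theorem 3.2 tolerates exponentially small measure and yields an exponential gain in volume, which is what lets us pass from the Euclidean norm to the spectral norm.

## 2. DEFINITIONS AND COMMON FRAMEWORK

### 2.1. Motivation: Fisher's Geometric Model

Fisher [1930] pictured an organism as a point $z\in\mathbb R^m$ whose fitness declines with its distance from an optimum $y$. Orr [2000] used this picture to argue for a "cost of complexity": under isotropic mutation, organisms with more traits adapt more slowly. When traits interact, squared distance is replaced by $(z-y)^\top H(z-y)$. The off-diagonal entries of $H$ record, for instance, that an error in the length of one leg is partly repaired by the same error in the other.

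Our hard instances are of exactly this form. The resulting cost of complexity therefore holds for every mutation mechanism that is fixed before $H$ is chosen.

### 2.2. Definitions

The first three definitions follow P. Valiant [2014] and Feldman [2009].

*Definition 2.1.* An *instance* consists of a target $f:\mathbb R^n\to\mathbb R^m$, a distribution $D$ on $\mathbb R^n$, and a loss $L:\mathbb R^m\times\mathbb R^m\to[0,\infty)$ with $L(y,y)=0$. A *genome* encodes a hypothesis $h:\mathbb R^n\to\mathbb R^m$, which may be randomized. Its *performance* is $\mathbf E[L(f(x),h(x))]$, over $x\sim D$ and the randomness of $h$. A *mutation algorithm* is a randomized map from genomes to genomes.

*Definition 2.2.* A *generation* with tolerance $t$, pool size $p$, and sample size $s$ proceeds as follows. The mutation algorithm is run $p$ times on the parent $r$. Each distinct genome $r'$ among parent and children receives a score $v(r')$, its average loss on $s$ fresh examples. A child is *beneficial* if $v(r')\le v(r)-t$, *neutral* if $|v(r')-v(r)|<t$, and *deleterious* otherwise. The survivor is a uniformly random beneficial child, counting multiplicity. Failing that, it is a uniformly random neutral child, and failing that, the parent.

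*Definition 2.3.* A mutation algorithm, with parameters $t,p,s$, *evolves* a family of instances to accuracy $\epsilon\le1/2$ in $g\ge1$ generations if the following holds. For every instance in the family, every initial genome, and every $g'\ge g$, the survivor of generation $g'$ has performance at most $\epsilon$ with probability at least $1-\epsilon$. The algorithm and its parameters may depend on the family and on $\epsilon$, but not on the instance.

Our lower bounds use only one initial genome, the case $g'=g$, and success probability $1/2$. They go through the following query model.

*Definition 2.4.* A *polyhedral query of size $P$* about an unknown point $X\in\mathbb R^N$ is a partition of $\mathbb R^N$ into at most $P$ cells, each an intersection of at most $P$ open or closed halfspaces. The answer is the cell containing $X$. Algorithms may be adaptive and randomized, and are charged only for queries.

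LEMMA 2.5. *Suppose that the loss of each genome $r$ on one example is distributed as $\phi(X)+c(X)$. Here $\phi$ is a random affine function whose law depends on $r$ but not on $X$, and $c$ is a fixed function that does not depend on $r$. Then a generation can be simulated exactly by one polyhedral query of size $3p$.*

PROOF. Generate the children and all the functions $\phi$, and put the children in uniformly random order. None of this requires knowing $X$. Each difference $v(r')-v(r)$ is now a known affine function of $X$, because $c(X)$ cancels. Take as survivor the first beneficial child, or else the first neutral child, or else the parent. This has the correct distribution. There are $2p+1$ cases, each described by at most $2p$ affine inequalities. □

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\gamma$ for standard Gaussian measure. We use two standard bounds on a coordinate of a uniformly random unit vector $\theta\in\mathbb R^m$, $m\ge3$:

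$$\Pr[|\theta_1|>x]\le 2e^{-mx^2/2},\qquad \Pr[|\theta_1|<x]\le x\sqrt m. \tag{1}$$

In particular, $\max_i|\theta_i|\le\sqrt{8\ln m/m}$ except with probability at most $2m^{-3}$.

## 3. A GEOMETRIC OBSTACLE

In this section we show that polyhedral queries cannot cheaply test the spectral norm of a matrix. Fix integers $P\ge m\ge 3$, let $\Lambda=\ln P$, and assume $m\ge C_0\Lambda^5$ for a large absolute constant $C_0$. Set

$$\eta=\frac{10^{-4}}{(4\Lambda)^2},\qquad b=\Big\lfloor\frac{\eta^2m}{12\Lambda}\Big\rfloor,\qquad a=m-b,\qquad N=ab. \tag{2}$$

For large $C_0$ we have $1\le b\le a/2$, $\eta^2N\ge100$, and $N=\Theta(m^2/\Lambda^5)$. We identify $a\times b$ matrices with points of $\mathbb R^N$.

THEOREM 3.1. *With these parameters, suppose an algorithm makes at most $T$ polyhedral queries of size $P$ about an $a\times b$ matrix $X$. Suppose it accepts with probability at least $1/2$ whenever $\|X\|\le1-1/N$, and with probability at most $N^{-2}$ whenever $\|X\|=1$. Then*

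$$T\ge \frac{\eta^2N}{4\Lambda}=\Omega(N/\Lambda^5).$$

The heart of the proof is the next result. The Euclidean ball of radius $\sqrt N$ has Gaussian measure about $1/2$ and volume at most $(2\pi e)^{N/2}$. A polytope with few facets needs exponentially more volume to capture even an exponentially small measure.

THEOREM 3.2. *Let $K\subset\mathbb R^N$ be a bounded intersection of at most $J$ closed halfspaces, where $J\ge3$, and let $\eta=10^{-4}/\ln^2J$. If $\eta^2N\ge100$ and $\gamma(K)\ge e^{-\eta^2N}$, then*

$$\operatorname{vol}(K)\ge(2\pi e)^{N/2}\,e^{\eta N/2}.$$

We will project a Gaussian vector, enlarged by a factor $1+\eta$, onto $K$. The enlargement gains a factor of about $e^{\eta N}$ in volume. The number of faces that the projection is likely to hit is exponential only in $\eta^2N\ln^2 J$, so one of these faces must be very large.

PROOF. We use two published facts.

— Talagrand's [1996] transportation inequality, applied to $\gamma$ conditioned on $K$, gives $\mathbf E\operatorname{dist}(G,K)^2\le2\ln(1/\gamma(K))$ for $G\sim\gamma$.

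— For a subspace $S$ of dimension $q$, let $K_S$ be the orthogonal projection of $K$ onto $S$. Then for every $x$ we have $\operatorname{vol}_q(K_S)\operatorname{vol}_{N-q}(K\cap(x+S^\perp))\le\binom Nq\operatorname{vol}(K)$ [Rogers and Shephard 1958].

Let $\ell=\ln J$. Since $K$ is bounded and has an interior, $J>N$. For each nonempty face $F$ of $K$, including $K$ itself, let $q_F$ be its codimension. Let $P_F$ be the orthogonal projection onto the $q_F$-dimensional subspace normal to $F$. The affine hull of $F$ is an intersection of $q_F$ bounding hyperplanes, so at most $J^q$ faces have codimension $q$.

Let $Y=(1+\eta)G$, let $\Pi Y$ be the nearest point of $K$, and let $F(Y)$ be the face with $\Pi Y$ in its relative interior. We have $|Y-\Pi Y|\le\operatorname{dist}(G,K)+\eta|G|$, so the first fact gives

$$\mathbf E|Y-\Pi Y|^2\le(\sqrt2+1)^2\eta^2N\le6\eta^2N. \tag{3}$$

*Step 1: $G$ has a short normal component at every face.* Define

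$$Z=\sum_F(3J)^{-q_F}\exp(|P_FG|^2/4).$$

Since $\mathbf E\exp(|P_FG|^2/4)=2^{q_F/2}$, we have $\mathbf EZ\le\sum_{q\ge0}(\sqrt2/3)^q<2$. Each term is at most $Z$, so for all faces simultaneously,

$$|P_FG|^2\le4\ln Z+8\ell q_F. \tag{4}$$

*Step 2: the face $F(Y)$ has small codimension.* Let $\bar q=\mathbf E\,q_{F(Y)}$. The map $y\mapsto y-\Pi y$ is Lipschitz. On each of the finitely many convex regions $\{y:F(y)=F\}$, it is affine with linear part $P_F$, and it takes values in the range of $P_F$. Its divergence is therefore $q_{F(y)}$ almost everywhere, a fact familiar in statistics [Meyer and Woodroofe 2000]. Gaussian integration by parts gives

$$(1+\eta)\bar q=\mathbf E\langle G,\,Y-\Pi Y\rangle=\mathbf E\langle P_{F(Y)}G,\,Y-\Pi Y\rangle .$$

By (4) and Jensen's inequality, $\mathbf E|P_{F(Y)}G|^2\le3+8\ell\bar q$. Cauchy–Schwarz and (3) now give $\bar q^{\,2}\le(3+8\ell\bar q)\cdot6\eta^2N$. If $\bar q\ge1$, this implies $\bar q\le66\,\ell\eta^2N$. If $\bar q<1$, the same bound is trivial.

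*Step 3: some face is large.* Let $Q=330\,\ell\eta^2N$, so that $\ell Q=0.033\,\eta N$. By the inequalities of Markov and Chebyshev, each of the events

$$q_{F(Y)}\le Q,\qquad Z\le10,\qquad |G|^2\ge N-\sqrt{10N}$$

fails with probability at most $1/5$. At most $2J^Q$ faces have codimension at most $Q$. Hence there is a fixed face $F$, of codimension $q\le Q$, such that with probability at least $J^{-Q}/5$ all three events hold and $F(Y)=F$.

When this happens, (4) and $\sqrt N\le\eta N/10$ give

$$|(I-P_F)G|^2\ge N-\sqrt{10N}-4\ln10-8\ell Q\ge N-0.6\,\eta N.$$

Moreover $(I-P_F)Y=(I-P_F)\Pi Y$ then lies in $(I-P_F)F$, which is a translate of $F$. At such points the Gaussian vector $(I-P_F)Y$ has density at most

$$\big(2\pi(1+\eta)^2\big)^{-(N-q)/2}e^{-N/2+0.3\eta N}.$$

Therefore

$$\operatorname{vol}_{N-q}(F)\ge\tfrac15J^{-Q}(2\pi)^{(N-q)/2}(1+\eta)^{N-Q}e^{N/2-0.3\eta N}.$$

*Step 4: so is $K$.* The Gaussian measure of $P_FK$ is at least $\gamma(K)$, so $\operatorname{vol}_q(P_FK)\ge(2\pi)^{q/2}e^{-\eta^2N}$. Also $\binom Nq\le J^Q$. The second fact, applied to the section $F$, yields

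$$\ln\frac{\operatorname{vol}(K)}{(2\pi e)^{N/2}}\ge(N-Q)\ln(1+\eta)-0.3\,\eta N-2\ell Q-\eta^2N-\ln5 .$$

The right side is at least $(0.99-0.3-0.066-0.001)\eta N>\eta N/2$. □

Let $\Omega=\{X:\|X\|\le1\}$. The body $\sqrt a\,\Omega$ lies in the Euclidean ball of radius $\sqrt N$, on which the Gaussian density is at least $(2\pi e)^{-N/2}$. In particular $\operatorname{vol}(\sqrt a\,\Omega)\le(2\pi e)^{N/2}$. For tall matrices, a classical computation shows that this is nearly an equality.

LEMMA 3.3. *With the parameters* (2)*, $\operatorname{vol}(\sqrt a\,\Omega)\ge(2\pi e)^{N/2}e^{-\eta^2N/2}$.*

PROOF. Write $X=(X',x)$ with $\|X'\|<1$, and substitute $x=(I-X'X'^\top)^{1/2}u$. Then $X\in\Omega$ exactly when $|u|\le1$. The Jacobian is $\det(I-X'X'^\top)^{1/2}$, and $\det(I-XX^\top)=\det(I-X'X'^\top)(1-|u|^2)$. Removing the columns one at a time gives

$$\operatorname{vol}(\Omega)=\prod_{j=0}^{b-1}\int_{u\in\mathbb R^a,\ |u|\le1}(1-|u|^2)^{j/2}\,du .$$

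Let $\omega_a$ be the volume of the unit ball of $\mathbb R^a$. Restricting to $|u|^2\le1-b/a$, each factor is at least

$$\omega_a(1-b/a)^{a/2}(b/a)^{b/2}\ge\omega_ae^{-b}a^{-b/2}.$$

Stirling's formula gives $\omega_aa^{a/2}\ge(2\pi e)^{a/2}/(e\sqrt a)$. Hence $\operatorname{vol}(\sqrt a\,\Omega)\ge(2\pi e)^{N/2}e^{-3b^2\ln m}$. Finally, $3b\ln m\le\eta^2m/4\le\eta^2a/2$ by (2). □

PROOF OF THEOREM 3.1. Suppose $T<\eta^2N/(4\Lambda)$. Let $\nu_0$ be the uniform distribution on $\Omega$, and let $\nu_1$ be the law of $X/\|X\|$ for $X\sim\nu_0$.

We first note that every hyperplane $\{\langle W,X\rangle=\theta\}$ is null for $\nu_1$. This is clear for $\theta=0$. Otherwise the set $\{\langle W,X\rangle=\theta\|X\|\}$ lies in the zero set of the polynomial $\det(\langle W,X\rangle^2I-\theta^2X^\top X)$. This polynomial is nonzero at any matrix of rank $b$ orthogonal to $W$. Such a matrix exists, because the matrices of smaller rank have codimension $a-b+1\ge2$.

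For fixed coins, let $A$ be the set of accepted matrices. Since $(1-1/N)^N\ge1/4$, we have $\mathbf E\,\nu_0(A)\ge1/8$, while $\mathbf E\,\nu_1(A)\le N^{-2}$. Fix coins for which $\nu_0(A)-\frac{N^2}{16}\nu_1(A)\ge\frac1{16}$. The set $A$ is a disjoint union of at most $P^T$ leaves of a decision tree, and one of them contributes at least $P^{-T}/16$ to this difference.

Let $K$ be the closure of that leaf, intersected with the cube $[-1,1]^N\supseteq\Omega$. Neither operation changes its measure under $\nu_0$ or $\nu_1$, so

$$\nu_0(K)\ge P^{-T}/16,\qquad \nu_1(K)\le16N^{-2}\nu_0(K). \tag{5}$$

Also $K$ is an intersection of at most $PT+2N\le P^4$ halfspaces.

The second inequality in (5) makes $K$ small. Let $V(\lambda)=\operatorname{vol}(K\cap\lambda\Omega)$. In polar coordinates,

$$V(\lambda)=N\operatorname{vol}(\Omega)\int_0^\lambda \rho^{N-1}\,\nu_1(\{U:\rho U\in K\})\,d\rho .$$

Since $K$ is closed, Fatou's lemma gives $\limsup_{\rho\to1}\nu_1(\{U:\rho U\in K\})\le\nu_1(K)$. By the Brunn–Minkowski inequality, $\ln V$ is concave. Its left derivative at $1$ is thus at most $N\nu_1(K)/\nu_0(K)\le16/N$. The cube lies in $\sqrt N\,\Omega$, so concavity gives $\operatorname{vol}(K)=V(\sqrt N)\le e^{16}V(1)$. Consequently

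$$\operatorname{vol}(\sqrt a\,K)\le e^{16}(2\pi e)^{N/2}.$$

The first inequality in (5) makes $K$ large. By Lemma 3.3,

$$\gamma(\sqrt a\,K)\ge(2\pi e)^{-N/2}\,\nu_0(K)\operatorname{vol}(\sqrt a\,\Omega)\ge\tfrac1{16}e^{-T\Lambda-\eta^2N/2}\ge e^{-\eta^2N}.$$

Theorem 3.2, with $J=P^4$, now gives $\operatorname{vol}(\sqrt a\,K)\ge(2\pi e)^{N/2}e^{\eta N/2}$. Since $\eta N\ge100$, this is a contradiction. □

## 4. THE PRICE OF ROBUSTNESS

Fix any input dimension and any distribution $D$, both known to the mutation algorithm. Let $\mathcal Q_m$ be the family of instances with a constant target $y\in[-1,1]^m$ and a loss $L(y,z)=(z-y)^\top H(z-y)$, where $0\preceq H\preceq I$.

THEOREM 4.1. *There is an absolute constant $c>0$ with the following property. If a mutation algorithm with pool size $p$, and any tolerance and sample size, evolves $\mathcal Q_m$ to accuracy $\epsilon$ in $g$ generations, then*

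$$g\ge c\,\frac{\min\{m^2,\ m^{3/2}/\sqrt\epsilon\}}{\ln^{13}(3mp)} .$$

We will turn the mutation algorithm into a solver for linear systems, and the solver into a test of the spectral norm. Let $P=3mp$ and $\Lambda=\ln P$. If $m<C_0\Lambda^5$, the claimed bound is at most $1$ for small $c$. We may therefore assume $m\ge C_0\Lambda^5$ and adopt the parameters (2).

For an unknown matrix $X\in\Omega$, define

$$S_X=\begin{pmatrix}I&X\\X^\top&I\end{pmatrix},\qquad \rho=\max\Big\{\frac1N,\ \frac{192\,\epsilon\ln m}{m}\Big\},\qquad H=\frac{S_X+\rho I}{3}.$$

The extreme eigenvalues of the $m\times m$ matrix $S_X$ are $1\pm\|X\|$. Since $m$ is large, $\rho\le1$. Thus $(\rho/3)I\preceq H\preceq I$, and $H$ is an affine function of $X$.

LEMMA 4.2. *Given $u,w_0\in\mathbb R^m$ and $R>0$ with $|w_0-H^{-1}u|\le R$, one can find $w$ with $|w-H^{-1}u|\le R/2$, with probability at least $1-m^{-8}$, using $O(g\ln m)$ polyhedral queries of size $P$.*

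PROOF. Let $w^*=H^{-1}u$ and $\Phi(w)=w^\top Hw-2u^\top w$. For each fixed $w$, the value $\Phi(w)$ is affine in $X$, and

$$\Phi(w)-\Phi(w^*)=(w-w^*)^\top H(w-w^*).$$

Choose a uniformly random orthogonal matrix $O$, and let $\sigma=\sqrt{m/(8\ln m)}/R$. Consider the instance with target $y=\sigma O(w^*-w_0)$ and loss matrix $OHO^\top$. The loss of a response $z$ is

$$\sigma^2\,\Phi(w_0+O^\top z/\sigma)-\sigma^2\,\Phi(w^*).$$

This has the form required by Lemma 2.5, so $g$ generations can be simulated with $g$ queries. Draw one response $z$ of the last survivor to a random input, and let $w=w_0+O^\top z/\sigma$.

By (1), $y$ lies in $[-1,1]^m$ with probability at least $1/2$. In that case the instance is in $\mathcal Q_m$, so the survivor has performance at most $\epsilon$ with probability at least $1/2$. By Markov's inequality, $z$ then has loss at most $2\epsilon$ with probability at least $1/2$. Hence $\Phi(w)-\Phi(w^*)\le2\epsilon/\sigma^2$ with probability at least $1/8$.

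Repeat this $O(\ln m)$ times and keep the candidate with the least $\Phi$, at one query per comparison. With probability at least $1-m^{-8}$, it satisfies

$$|w-w^*|^2\le\frac3\rho\cdot\frac{2\epsilon}{\sigma^2}=\frac{48\,\epsilon\ln m}{\rho m}R^2\le\frac{R^2}4. \qquad □$$

PROOF OF THEOREM 4.1. Let $\xi=1/(\rho N)$, so that $m^{-2}\le\xi\le1$, and let

$$A=(\rho+1/N)(S_X+\rho I)^{-1}.$$

This is a known multiple of $H^{-1}$, and $\|A\|\le1+\xi$. If $\|X\|\le1-1/N$, then $\|A\|\le1$. If $\|X\|=1$, then $A$ has the eigenvalue $1+\xi$. We separate these cases with the Chebyshev polynomial $T_j$ of degree $j=\lceil16\ln m/\sqrt\xi\,\rceil$. It is bounded by $1$ on $[-1,1]$, while

$$T_j(1+\xi)\ge\tfrac12(1+\sqrt{2\xi})^j\ge\tfrac12e^{j\sqrt\xi/2}\ge\tfrac12m^8 .$$

Let $v_0$ be a random unit vector. In the first case $|T_j(A)v_0|\le1$. In the second, by (1), the component of $v_0$ along a top eigenvector has magnitude at least $m^{-6}$, except with probability at most $m^{-5}$. Then $|T_j(A)v_0|\ge m^2/2>3$.

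It thus suffices to compute $T_j(A)v_0$ to within $1$. We use the recurrence

$$v_1=Av_0+e_1,\qquad v_{i+1}=2Av_i-v_{i-1}+e_{i+1},$$

where the $e_i$ are the errors made in applying $A$. With $U_l$ denoting the Chebyshev polynomials of the second kind,

$$v_i-T_i(A)v_0=\sum_{l=1}^iU_{i-l}(A)e_l .$$

For $l\le j$, both $\|T_l(A)\|$ and $\|U_l(A)\|$ are at most $(j+1)e^{3j\sqrt\xi}=m^{O(1)}$. So errors $|e_l|\le m^{-C}$, for a large constant $C$, keep the total error below $1$ and keep every $|v_i|$ polynomial in $m$.

To apply $A$ to $v_i$ with this accuracy, start from $w_0=0$ and $R=3|v_i|/\rho+1$, and use Lemma 4.2 $O(\ln m)$ times. There are $O(j\ln m)\le m^3$ uses in all, so with probability at least $1-m^{-5}$ none fails.

Accept if $|v_j|\le2$. This test errs with probability at most $2m^{-5}\le N^{-2}$, and it makes $O(g\sqrt{\rho N}\ln^3m)$ queries. Theorem 3.1 gives $g=\Omega(\sqrt{N/\rho}\,/\Lambda^8)$. Finally, $N=\Theta(m^2/\Lambda^5)$ implies

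$$\sqrt{N/\rho}=\min\Big\{N,\ \sqrt{\frac{Nm}{192\,\epsilon\ln m}}\Big\}=\Omega\Big(\frac{\min\{m^2,\ m^{3/2}/\sqrt\epsilon\}}{\Lambda^5}\Big). \qquad □$$

The proof used the selection rule only through Lemma 2.5, so it extends to other population models.

COROLLARY 4.3. *Consider a process in which each generation produces $p$ offspring by an arbitrary randomized function of the ordered list of all earlier survivors, and scores them as in Definition 2.2. It keeps $\mu$ survivors: either the $\mu$ best in order, or $\mu$ independent draws with probabilities proportional to $e^{-\theta v}$, for a fixed $\theta>0$. Suppose that on every instance of $\mathcal Q_m$, with probability at least $1/2$, some survivor of generation $g$ has performance at most $\epsilon\le1/2$. Then $\mu g$ satisfies the bound of Theorem 4.1.*

PROOF. Under the first rule, each successive survivor minimizes among at most $p$ known affine functions of $X$, with ties broken by index. This is a polyhedral query of size $p$. The same holds under the second rule, since a draw is obtained by minimizing $\theta v(r')$ minus independent standard Gumbel variables. A generation thus costs $\mu$ queries. In Lemma 4.2, take one candidate from each final survivor. The rest of the proof is unchanged, with $\mu g$ in place of $g$. □

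We turn to the other half of dual robustness. Let $\mathcal L_n$ be the family of instances with a target $x\mapsto w^*\cdot x$, where $w^*\in[-1,1]^n$, the loss $(z-y)^2$, and any distribution on the unit ball of $\mathbb R^n$. A *mixture of linear functions* is a hypothesis that draws $w$ independently of $x$ and responds with $w\cdot x$. The simulation of P. Valiant [2014] uses hypotheses of this kind.

THEOREM 4.4. *If a mutation algorithm with pool size $p$, whose hypotheses are mixtures of linear functions, evolves $\mathcal L_n$ to accuracy $\epsilon\le n^{-3}$ in $g$ generations, then $g=\Omega(n^2/\ln^{11}(6np))$.*

PROOF. Let $m'=n+1$ and $P=6np$. As before, we may assume that (2) applies, with $m'$ in place of $m$. Choose a uniformly random orthogonal matrix $O$, and let

$$\Sigma=\tfrac12OS_XO^\top,\qquad \kappa=(128\ln m')^{-1/2},\qquad \Phi(w)=(w,\kappa)^\top\Sigma\,(w,\kappa)\quad(w\in\mathbb R^n).$$

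Simulate $g$ generations in which each use of the linear function $w$ incurs loss $\theta_1^2\Phi(w)$, for a fresh random unit vector $\theta\in\mathbb R^n$. By Lemma 2.5 this takes $g$ queries. Draw $w$ from the last survivor, and call the run *successful* if $\Phi(w)\le2n\epsilon$. Checking this takes one more query.

If $\|X\|\le1-1/N$, then $\Phi(w)\ge\kappa^2/(2N)$ for every $w$. By (2) we have $N<\kappa^2n^2/4$, so this exceeds $2n\epsilon$. No run is successful.

If $\|X\|=1$, fix a unit null vector $u_0$ of $S_X$. Then $u=Ou_0$ is a uniformly random unit vector with $\Sigma u=0$. By (1), with probability at least $1/2$,

$$|u_{n+1}|\ge\frac1{4\sqrt{m'}}\qquad\text{and}\qquad\max_i|u_i|\le\sqrt{\frac{8\ln m'}{m'}} .$$

In that case $w^*=\kappa\,(u_1,\dots,u_n)/u_{n+1}$ lies in $[-1,1]^n$, and $(w^*,\kappa)$ is a null vector of $\Sigma$. Hence $\Phi(w)=(w-w^*)^\top\Sigma'(w-w^*)$, where $\Sigma'\preceq I$ is the upper left $n\times n$ block of $\Sigma$.

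Let $D$ be the law of $x=\Sigma'^{1/2}\theta$, which lies in the unit ball. Under $D$, the loss $((w-w^*)\cdot x)^2$ has the same law as $\theta_1^2\Phi(w)$, with mean $\Phi(w)/n$. The simulation is therefore an exact run on an instance of $\mathcal L_n$. As in Lemma 4.2, a run is successful with overall probability at least $1/8$.

Make $O(\ln m')$ independent runs, and accept if none is successful. This test satisfies the hypotheses of Theorem 3.1, so $g\ln m'=\Omega(N/\Lambda^5)=\Omega(n^2/\Lambda^{10})$. □

## 5. A MATCHING MUTATION ALGORITHM

We now show that the exponents of Section 4 are correct. Let $\mathcal P$ be the following family of instances.

— The targets are polynomials $\mathbb R^n\to\mathbb R^m$ of degree at most $d$, whose $k=m\binom{n+d}{d}$ coefficients lie in $[-1,1]$.

— The distribution is any distribution on the unit ball.

— The loss is convex in the response, and is at most a given $B\ge1$ when both arguments have norm at most $2k$.

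As usual, real numbers are stored with polynomially many bits.

THEOREM 5.1. *Each of the following is achieved, to accuracy $\epsilon$, by a mutation algorithm whose running time, pool size, sample size, and inverse tolerance are polynomial in the number of coefficients, $1/\epsilon$, and (in the first part) $B$.*

(i) *The family $\mathcal P$ is evolved in $k^2\log^{O(1)}(2kB/\epsilon)$ generations.*

(ii) *The family $\mathcal Q_m$ is evolved in $O(m^{3/2}\epsilon^{-1/2}\log(m/\epsilon))$ generations.*

(iii) *The subfamily of $\mathcal Q_m$ with a given matrix $H$ is evolved in $O(m\log(m/\epsilon))$ generations. The subfamily of $\mathcal L_n$ with a given matrix $\mathbf E[xx^\top]$ is evolved in $O(n\log(n/\epsilon))$ generations.*

Following Feldman [2008, 2009] and P. Valiant [2014], we store the state of an optimization algorithm in the genome, and use mixtures of hypotheses to turn the tolerance into a threshold test. Those simulations recover from an arbitrary initial genome by sliding slowly back to a fixed hypothesis, which costs a further polynomial factor. We avoid this cost by measuring each hypothesis against the best one found so far.

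Let $\mathcal W$ be the ball of radius $2\sqrt k$ in the space of $k$ coefficients, and let $F(w)$ be the performance of the hypothesis with coefficients $w$.

PROPOSITION 5.2. *Consider a family of instances in which every $w\in\mathcal W$ has loss at most $B$ on every example, where $B\ge1$. Suppose a randomized polynomial-time optimizer is given $F(w)-F(0)$, with arbitrary errors of size at most $\beta\le\epsilon$, at $Q\ge1$ adaptively chosen points of $\mathcal W$. Suppose that on every instance, with probability at least $1-\epsilon/2$, it returns a point of $\mathcal W$ with $F\le\epsilon/2$. Then a polynomial-time mutation algorithm evolves the family to accuracy $\epsilon$ in $O(Q\log(BQ/\beta))$ generations, with $1/t$, $p$, and $s$ polynomial in $B$, $Q$, and $1/\beta$.*

PROOF. Set $\zeta=\beta/(3Q+3)$, $t=\zeta/4$, and $\tau=t\zeta/(2B)\le t/4$.

A genome holds a triple $(u,w,\alpha)$, a clock, and a work tape. Here $u\in\mathcal W$ is the *champion*, $w\in\mathcal W$ is the *challenger*, and $0\le\alpha\le1/4$. The hypothesis uses $w$ with probability $\alpha$, and $u$ otherwise. Its performance is $F(u)+\alpha\delta$, where $\delta=F(w)-F(u)$.

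The clock cycles through a fixed schedule of $\Gamma$ generations, called an *epoch*, and is advanced in every child. The schedule consists of contests, probes, and one reset. The weight $\alpha$ is read as $0$ except immediately after a probe. Every probe is followed by a contest between the same $u$ and $w$.

In a contest or a probe, each child is a *default* with probability $1-\Delta$ and an *alternative* with probability $\Delta=\epsilon/(12\Gamma)$. Its tape records which. Call a generation *good* if the following hold, where only the first condition applies to a reset.

— Each difference of scores between a child and its parent is within $\tau$ of its expectation.

— Both kinds of child appear.

— If both kinds lie in the class from which the survivor is drawn, then a default survives.

Take $p=\lceil\Delta^{-1}\ln(24\Gamma/\epsilon)\rceil$ and $s=O(B^2\tau^{-2}\log(\Gamma p/\epsilon))$. By Hoeffding's inequality and a union bound, each generation is good with probability at least $1-\epsilon/(4\Gamma)$, whatever the parent. We analyze good generations.

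*Contests.* The default is $(u,w,0)$ and the alternative is $(w,u,0)$. They change the performance by $-\alpha\delta$ and $(1-\alpha)\delta$, respectively. One of these is nonpositive, so some child survives. If $\delta\ge0$, the default is not deleterious and the alternative is not beneficial, so the default survives. If $\delta\le-2t$, only the alternative is beneficial, so it survives. Thus a contest never increases $F(u)$, and afterwards $\delta>-2t$.

*Probes.* A probe follows a contest and has a threshold $\theta\in[\zeta,B]$. The default is $(u,w,t/\theta)$, which changes the performance by $t\delta/\theta$. The alternative is $(u,w,0)$, which is neutral. So the default survives exactly when it is not deleterious, and the survivor has performance at most $F(u)+2t$.

Since $t\zeta/\theta\ge2\tau$, survival of the default implies $\delta<\theta+\zeta$, and survival of the alternative implies $\delta>\theta-\zeta$. As $\delta>-2t$, both conclusions also hold with $|\delta|$ in place of $\delta$.

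*Comparisons.* When $\alpha=0$, a new challenger can be installed without changing the hypothesis. We then alternate contests and probes, beginning and ending with a contest. Exchanging $u$ and $w$ preserves $|\delta|$. Binary search over multiples of $\zeta$ therefore finds $|\delta|$ to within $2\zeta$, in a fixed number $O(\log(B/\zeta))$ of generations. At the end $\delta>-\zeta/2$, so the estimate is within $3\zeta$ of $\delta$ itself.

The tape has recorded all exchanges. It thus determines the difference in performance between the new point and the previous champion, to within $3\zeta$. The final champion is worse than the new point by at most $2t$.

*Epochs.* An epoch begins with a reset. In a reset every child has the parent's hypothesis, and a tape containing only fresh random bits for the optimizer. All these children are neutral, and the choice among them does not depend on the bits. We then run comparisons with the challenger $0$, with the $Q$ queries of the optimizer in turn, and with its output. Hence $\Gamma=O(Q\log(BQ/\beta))$.

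Adding up the measured differences answers each query to within $3\zeta(Q+1)=\beta$. If an initial genome has a malformed tape, the mutation algorithm uses the challenger $0$ and the threshold $\zeta$ whenever it needs new ones, until the next reset.

Now let $g'\ge2\Gamma$. With probability at least $1-\epsilon/2$, the last $2\Gamma$ generations up to $g'$ are all good. The clock then advances in each of them, so they contain a complete epoch. The probability that the optimizer fails in the first such epoch, despite accurate answers, is at most $\epsilon/2$. Otherwise the epoch ends with $F(u)\le\epsilon/2+2t$, and $F(u)$ does not increase up to generation $g'$. The survivor of generation $g'$ then has performance at most $\epsilon/2+4t\le\epsilon$. □

PROOF OF THEOREM 5.1. It suffices to supply an optimizer for Proposition 5.2 in each case.

(i) Monomials are bounded by $1$ on the unit ball, so every $w\in\mathcal W$ gives responses of norm at most $2k$. Responses are linear in $w$. Hence $F:\mathcal W\to[0,B]$ is convex, and it vanishes at a point of norm at most $\sqrt k$.

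Lee et al. [2018] give a randomized polynomial-time algorithm that minimizes a convex function from a $k$-dimensional ball to $[0,1]$ to within $\epsilon'$. It uses $k^2\log^{O(1)}(k/\epsilon')$ evaluations, each of accuracy $(\epsilon'/k)^{O(1)}$ (Theorems 1, 14, and 15 and Lemma 19 of the arXiv version). Take $\epsilon'=\epsilon/(8B)$, and keep the best of $O(\log(1/\epsilon))$ runs.

(ii) Here $k=m$, the loss is at most $9m$ on $\mathcal W$, and $F$ is a convex quadratic with $2$-Lipschitz gradient. For the coordinate vectors $e_i$, the identity $\partial_iF(z)=(F(z+e_i)-F(z-e_i))/2$ is exact. So $2m$ evaluations give the gradient to within $\beta\sqrt m$.

Run the accelerated gradient method on the ball of radius $\sqrt m$. With gradient errors of this size, its error after $j$ steps is $O(m/j^2+\beta m)$ [d'Aspremont 2008]. Take $j=O(\sqrt{m/\epsilon})$ and $\beta=\Theta(\epsilon/m)$.

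(iii) Now $F(z)=(z-y)^\top H(z-y)$ with $H$ known. As in (ii), $2m$ evaluations give a vector $e$ within $\beta\sqrt m$ of $Hy=-\nabla F(0)/2$. Compute any $z$ with $|z|\le\sqrt m$ and $|Hz-e|\le2\beta\sqrt m$, which is a convex problem needing no further evaluations. Then

$$F(z)\le|z-y|\,|H(z-y)|\le6\beta m,$$

so $\beta=\epsilon/(12m)$ suffices. The same argument applies to $\mathcal L_n$, with $H=\mathbf E[xx^\top]$. □

Part (i) with $d=0$, together with part (ii), matches Theorem 4.1 at every accuracy, up to factors polylogarithmic in $m/\epsilon$. The proof of part (i), applied to the $n$ coefficients of a linear function, uses only mixtures of two linear functions, and so matches Theorem 4.4 in the same sense.

## REFERENCES

E. Angelino and V. Kanade. 2014. Attribute-efficient evolvability of linear functions. In *Proceedings of ITCS'14*.

arXiv:2612.48260. A few accelerated results when the oracle can only compare function values. Preprint.

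M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. 2020. The gradient complexity of linear regression. In *Proceedings of COLT'20*.

A. d'Aspremont. 2008. Smooth optimization with approximate gradient. *SIAM J. Optim. 19*, 3, 1171–1183.

A. De, S. Nadimpalli, and R. Servedio. 2023. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. 2026. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

V. Feldman. 2008. Evolvability from learning algorithms. In *Proceedings of STOC'08*. 619–628.

V. Feldman. 2009. Robustness of evolvability. In *Proceedings of COLT'09*.

R. Fisher. 1930. *The Genetical Theory of Natural Selection*. Clarendon Press.

H. Fournier and O. Teytaud. 2011. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica 59*, 3, 387–408.

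V. Kanade. 2011. Evolution with recombination. In *Proceedings of FOCS'11*.

P. Kerger. 2026. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335.

M. Kimura. 1961. Natural selection as the process of accumulating genetic information in adaptive evolution. *Genet. Res. 2*, 127–140.

J. Lee and P. Valiant. 2016. Optimizing star-convex functions. In *Proceedings of FOCS'16*.

Y. T. Lee, A. Sidford, and S. Vempala. 2018. Efficient convex optimization with membership oracles. In *Proceedings of COLT'18*. arXiv:1706.07357.

M. Meyer and M. Woodroofe. 2000. On the degrees of freedom in shape-restricted regression. *Ann. Statist. 28*, 4, 1083–1104.

F. Nazarov. 2003. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer, 169–187.

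R. Nock and F. Nielsen. 2017. Evolving a vector space with any generating set. arXiv:1704.02708.

H. A. Orr. 2000. Adaptation and the cost of complexity. *Evolution 54*, 1, 13–20.

L. Rademacher and S. Vempala. 2008. Dispersion of mass and the complexity of randomized geometric algorithms. *Adv. Math. 219*, 3, 1037–1069.

C. Rogers and G. Shephard. 1958. Convex bodies associated with a given convex body. *J. London Math. Soc. 33*, 270–281.

M. Talagrand. 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal. 6*, 3, 587–600.

L. Valiant. 2009. Evolvability. *J. ACM 56*, 1.

P. Valiant. 2014. Evolvability of real functions. *ACM Trans. Comput. Theory 6*, 3, Article 12.

S. Vempala. 2026. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215.

R. Worden. 1995. A speed limit for evolution. *J. Theor. Biol. 176*, 1, 137–152.

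H. Zhang, C. Zhang, Z. Qi, and Z. Lin. 2026. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
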